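# The computational price of mind change optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Schulte call a learner strongly mind change optimal if, after every data sequence, it meets the least mind change bound that is still feasible. Suppose that some algorithm meets the least bound for a learning problem as a whole. We ask whether some algorithm is then strongly optimal, and if not, which oracle is needed. The answer is negative for a standard problem. For unions of at most $k\ge 2$ pattern languages, an algorithm attains the optimal bound $\omega^k$, but an oracle computes a strongly optimal learner iff it computes the halting problem. We then determine the worst case over indexed families. When the optimal bound is $n$, the required oracle is exactly the $2n$-th Turing jump. When all languages have finite accumulation order, it is true arithmetic. In general, the sets that strong optimality can force a learner to compute are exactly the hyperarithmetical sets.

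*Keywords:* Inductive inference; Mind change complexity; Accumulation order; Pattern languages; Turing degrees

## 1. Introduction

An ordinal mind change bound [8,1] is a guarantee that a learner gives before it has seen any data. Luo and Schulte [13] proposed that the guarantee should remain the best possible as data arrive. They called such learners strongly mind change optimal (SMC-optimal), and showed that the best possible bound is the accumulation order of the languages consistent with the data. Every problem with a mind change bound has an SMC-optimal learner, not necessarily a computable one. For linear subspaces, one-variable patterns and fixed-length patterns they gave algorithms.

Their paper records two obstacles to finding such algorithms. The optimal bound for the whole problem may be out of reach for computable learners [13, footnote 4]. Also, computable learners may be unable to keep their conjectures consistent with the data, as in an example of Kelly and Schulte [11], [13, footnote 6]. We ask what happens when both obstacles are removed.

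> Suppose that consistency is decidable and that an algorithm attains the optimal bound for the whole problem. How much computational power does it take to stay optimal after every data sequence?

We have not found this question in the literature. We give two answers.

1. *For a standard problem, it takes the halting problem.* Unions of at most $k$ pattern languages were shown learnable by Wright [18], and Jain and Sharma [9] gave an algorithm with the optimal bound $\omega^k$. For every $k\ge2$ and every finite alphabet with at least two letters, each SMC-optimal learner for this class computes the halting problem, and that oracle suffices (Theorem 3.1). This remains true for patterns with a bounded number of variables.
2. *In the worst case, it takes two Turing jumps per mind change* (Theorem 4.1 and Corollary 4.1). Approximate optimality is no cheaper. Beyond the finite levels, the requirement runs through the hyperarithmetical sets and stops there (Theorem 5.1).

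The first result uses the undecidability of pattern inclusion [10,6], but does not follow directly from it. An optimal learner may abstain for as long as it likes, and it is never asked whether one language includes another. We have to turn the failure of an inclusion into a large gap between two accumulation orders, without evaluating either of them.

Oracles for learning have been studied in connection with identification and with bounds for a whole problem; for recent examples see [4,3]. In our examples neither of these tasks needs an oracle. The example of [11] defeats all arithmetical learners by making consistency hard. Our lower bounds hold with decidable consistency, extend beyond the arithmetical sets, and have matching upper bounds. That a Cantor–Bendixson derivative corresponds to two jumps is familiar from effective topology [7]. We show that a learner which merely behaves optimally must compute those jumps.

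Section 2 collects the concepts we need. Section 3 treats unions of pattern languages. Sections 4 and 5 treat indexed families with finite and transfinite accumulation orders.

## 2. Preliminaries: optimal learners and oracles

### 2.1. Standard concepts

We follow [13] for learning theory and [15] for computability. The symbol $\subset$ denotes proper inclusion, and $\emptyset^{(n)}$ is the $n$-th Turing jump.

An **indexed family** $\mathcal L=\{L_i:i\in\mathbb N\}$ is a collection of languages for which "$s\in L_i$" is decidable. A **text** for $L$ lists the elements of $L$, possibly with pauses. A language is **consistent** with a finite sequence $\sigma$ if it includes $\mathrm{content}(\sigma)$. A **data sequence** is a finite sequence with which some member of $\mathcal L$ is consistent. We write $\Lambda$ for the empty sequence and $\sigma^-$ for $\sigma$ without its last entry.

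A **learner** $\Psi$ maps finite sequences to indices or to the symbol $?$. We also write $\Psi(\sigma)$ for the conjectured language. The learner **identifies** $\mathcal L$ if it converges to an index of $L$ on every text for every $L\in\mathcal L$. It **changes its mind** at $\sigma$ if $\Psi(\sigma^-)\ne{?}$ and $\Psi(\sigma)\neq\Psi(\sigma^-)$. We count changes of index, but our lower bounds also hold if only changes of language are counted.

A **counter** for $\Psi$ assigns ordinals $c(\sigma)$ to data sequences, never increases along a sequence, and decreases at each mind change. The learner then has **bound** $c(\Lambda)$.

Put $\mathcal L^{(0)}=\mathcal L$. A language $L\in\mathcal L^{(\alpha)}$ belongs to $\mathcal L^{(\alpha+1)}$ if each finite subset of $L$ is included in another member of $\mathcal L^{(\alpha)}$. At limit ordinals take intersections. The family is **scattered** if some $\mathcal L^{(\alpha)}$ is empty. In that case the **accumulation order** $\mathrm{acc}(L)$, or simply the order of $L$, is the largest $\alpha$ with $L\in\mathcal L^{(\alpha)}$.

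Let $\mathrm{acc}(\sigma)$ be the supremum of the orders of the languages consistent with $\sigma$, and let $\mathrm{acc}(\mathcal L)=\mathrm{acc}(\Lambda)$. A consistent language that attains this supremum **tops** $\sigma$. If there is one, $\sigma$ is **topped**.

**Lemma 2.1** ([13, Lemma 3.1, Theorem 3.1, Corollary 3.1])**.** *A family is identifiable with an ordinal bound iff it is scattered. In a scattered family:*

1. *If $L\subset L'$, then $\mathrm{acc}(L)>\mathrm{acc}(L')$.*
2. *Every language uniquely tops all sufficiently long initial segments of each of its texts.*
3. *If $c$ is a counter for a learner that identifies the family, then $c(\sigma)\ge\mathrm{acc}(\sigma)$ for all data sequences $\sigma$.*

### 2.2. Mind change optimality

A learner that identifies $\mathcal L$ is **SMC-optimal** if $\mathrm{acc}$ is a counter for it. It is **uniformly mind change optimal** (UMC-optimal) if it has a counter $c$ with $c(\sigma)=\mathrm{acc}(\sigma)$ whenever $\Psi(\sigma)$ is a language consistent with $\sigma$. The first property implies the second [13, Section 2.2].

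The next definition expresses the hypothesis of our question.

**Definition 2.1.** A scattered indexed family $\mathcal L$ is **tame** if its set of data sequences is decidable and some computable learner identifies it with bound $\mathrm{acc}(\mathcal L)$.

A **characteristic set** for $L$ is a finite $D\subseteq L$ such that every member of $\mathcal L$ that includes $D$ includes $L$; see [5] for its topological meaning. The following facts are variants of [13, Propositions 4.1 and 6.1].

**Lemma 2.2.** *Let $\Psi$ identify a scattered family $\mathcal L$.*

1. *Suppose that $\sigma$ is topped, $\Psi(\sigma)\neq{?}$, and $c(\sigma)=\mathrm{acc}(\sigma)$ for a counter $c$ for $\Psi$. Then $\Psi(\sigma)$ uniquely tops $\sigma$.*
2. *Suppose that every conjecture of $\Psi$ uniquely tops the data, and that $\Psi$ changes its mind only at topped sequences that refute its previous conjecture. Then $\Psi$ is SMC-optimal.*
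3. *If $L$ has a characteristic set, then $\mathrm{acc}(L)=\sup\{\mathrm{acc}(L')+1:L\subset L'\in\mathcal L\}$.*

**Proof.** Part 1: Let $L\neq\Psi(\sigma)$ be consistent with $\sigma$. Extend $\sigma$ along a text for $L$ to a sequence $\tau$ with $\Psi(\tau)=L$. Then $\mathrm{acc}(L)\le c(\tau)<c(\sigma)$, so $L$ does not top $\sigma$.

Part 2: At a mind change, a language that tops $\sigma$ is consistent with $\sigma^-$ and differs from the unique language topping $\sigma^-$. Hence $\mathrm{acc}(\sigma)<\mathrm{acc}(\sigma^-)$.

Part 3: Call the supremum $\rho$. Lemma 2.1(1) gives $\mathrm{acc}(L)\ge\rho$. No other member of $\mathcal L^{(\rho)}$ includes the characteristic set, so $\mathrm{acc}(L)\le\rho$. □

## 3. Mind change optimal identification of unions of patterns

### 3.1. Patterns and the global bound

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A **pattern** is a nonempty string of letters and variables, considered up to renaming of variables. Its language $L(p)$ consists of the strings obtained by substituting nonempty strings for its variables. Each string is generated by finitely many patterns, which can be listed effectively, and distinct patterns generate distinct languages [2]. For a pattern $t$ with exactly one variable, $t[u]$ is the result of substituting $u$ for that variable.

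Fix $k\ge2$ and a decidable set $\mathcal P$ of patterns that contains all one-variable patterns. For $F\subseteq\mathcal P$ put $L(F)=\bigcup_{p\in F}L(p)$. A **presentation** is a set $F\subseteq\mathcal P$ with $1\le|F|\le k$. Let $\mathcal U_k(\mathcal P)$ be the family of the languages of presentations, indexed by the presentations. Until Section 3.5, orders refer to this family.

We use a form of the search tree technique of Jain and Sharma [9]. Let $\mathcal F$ be a finite collection of subsets of $\mathcal P$, each of size at most $k$. If it has $n_i$ members of size $i$, its **weight** is
$$\mathrm{wt}(\mathcal F)=\omega^k n_0+\omega^{k-1}n_1+\dots+n_k .$$
To **refine** $F\in\mathcal F$ by a string $s\notin L(F)$, remove $F$ and, if $|F|<k$, add all sets $F\cup\{p\}$ with $p\in\mathcal P$ and $s\in L(p)$. Refinement lowers the weight. It also has the following property.

(R) If a presentation generates $s$ and includes a member of $\mathcal F$, then it includes a member of the refined collection.

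Define $\mathcal F_\Lambda=\{\emptyset\}$. Obtain $\mathcal F_\sigma$ from $\mathcal F_{\sigma^-}$ by refining every member that fails to generate the new datum, if there is one. All members of $\mathcal F_\sigma$ generate $\mathrm{content}(\sigma)$. By (R), every presentation that does so includes a member of $\mathcal F_\sigma$.

For the set of all patterns, the third part of the next lemma is due to Jain and Sharma [9]. We include a proof that covers every $\mathcal P$.

**Lemma 3.1.**

1. *Every language in $\mathcal U_k(\mathcal P)$ has a characteristic set.*
2. *Every data sequence with nonempty content is topped.*
3. *A computable learner identifies $\mathcal U_k(\mathcal P)$ with bound $\omega^k$.*

**Proof.** We begin with Part 3, which shows that the family is scattered. Output $?$ while the content is empty. Afterwards, output the member of $\mathcal F_\sigma$ whose language has the lexicographically least characteristic function on the first $|\sigma|$ strings, breaking ties by index.

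On a text for $L$, the collection $\mathcal F_\sigma$ stabilizes because its weight cannot decrease forever. All its members then generate supersets of $L$, and one generates $L$. So the learner converges correctly.

As a counter, take $\mathrm{wt}(\mathcal F_\sigma)$ plus the number of pairs of distinct members whose languages agree on the first $|\sigma|$ strings. The conjecture changes only if a member is refined or such a pair is separated. Either event lowers the counter, since new pairs arise only when the infinite part of the weight decreases.

Part 1: Start from $\{\emptyset\}$. While some member $F$ has $L\not\subseteq L(F)$, refine it by a string in $L\setminus L(F)$. The process terminates, and by (R) the strings used form a characteristic set.

Part 2: By Lemma 2.1(1), one of the finitely many languages $L(F)$ with $F\in\mathcal F_\sigma$ tops $\sigma$. □

### 3.2. Two estimates of accumulation order

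The first estimate says that each unused place in a presentation can contribute a factor of $\omega$.

**Lemma 3.2.** *Let $F$ be a presentation with $|F|\le k-j$, where $j\ge0$. Let $t$ be a one-variable pattern with $t[1^n]\notin L(F)$ for all $n\ge1$. If $R\in\mathcal U_k(\mathcal P)$ includes $L(F)\cup L(t)$, then*
$$\mathrm{acc}(L(F))\ge\mathrm{acc}(R)+\omega^j .$$

**Proof.** We use induction on $j$. For $j=0$, note that $L(F)\subset R$.

Assume the claim for $j$, and let $|F|\le k-j-1$. For $n\ge0$ put
$$F_n=F\cup\{t[x^{2^n}]\},\qquad t_n=t[(1xx)^{2^n}].$$
Then $L(F_{n+1})\cup L(t_n)\subseteq L(F_n)$. The string $t_n[1^m]=t[1^{2^n(2m+1)}]$ is not in $L(F)$. It is not generated by $t[x^{2^{n+1}}]$ either, because the length of $t[u]$ determines the length of $u$. The inductive hypothesis gives
$$\mathrm{acc}(L(F_{n+1}))\ge\mathrm{acc}(L(F_n))+\omega^j.$$
Since $L(F)\subseteq L(F_n)$ and $L(F_0)\subseteq R$, we obtain $\mathrm{acc}(L(F))\ge\mathrm{acc}(R)+\omega^j n$ for every $n$. □

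**Example.** Take $F=\{x^{2^{n+1}}\}$, $t=(1xx)^{2^n}$, $R=L(x^{2^n})$ and $j=k-1$. By induction on $n$, the order of $L(x^{2^n})$ is at least $\omega^{k-1}n$. With Lemma 3.1 this gives $\mathrm{acc}(\mathcal U_k(\mathcal P))=\omega^k$. Every sequence of nonempty strings is consistent with $L(x)$, so the family is tame.

The second estimate bounds the order of a union in terms of the single patterns that cover it. There are finitely many of these, and $x$ is one of them.

**Lemma 3.3.** *Let $A\in\mathcal U_k(\mathcal P)$, and let $\rho$ be the largest order of a language $L(r)\supseteq A$ with $r\in\mathcal P$. Then $\mathrm{acc}(A)<\rho+\omega^{k-1}$.*

**Proof.** Say that $\mathcal F$ *controls* $H\in\mathcal U_k(\mathcal P)$ if every presentation $G$ with $H\subseteq L(G)$ and $\mathrm{acc}(L(G))>\rho$ includes a member of $\mathcal F$. We show by induction on the weight that this implies $\mathrm{acc}(H)\le\rho+\mathrm{wt}(\mathcal F)$.

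We may assume $\mathrm{acc}(H)>\rho$. Then a presentation of $H$ includes some $F\in\mathcal F$, so $L(F)\subseteq H$. Given $H'\supset H$, refine $F$ by a string in $H'\setminus H$. By (R), the refined collection controls $H'$. Hence $\mathrm{acc}(H')<\rho+\mathrm{wt}(\mathcal F)$, and Lemma 2.2(3) completes the induction.

Now fix $s\in A$. For each $p\in\mathcal P$ with $s\in L(p)$ and $A\not\subseteq L(p)$, choose $s_p\in A\setminus L(p)$. Let $\mathcal F$ consist of all pairs $\{p,q\}\subseteq\mathcal P$ with such a $p$ and with $s_p\in L(q)$.

Consider a presentation whose language includes $A$ and has order above $\rho$. None of its patterns covers $A$ alone, so it includes one of these pairs. Thus $\mathcal F$ controls $A$, and its weight is $\omega^{k-2}|\mathcal F|<\omega^{k-1}$. □

### 3.3. An undecidable prefix problem

Write $L_2(p)$ for the language of $p$ over $\{0,1\}$. We use the following result of Bremer and Freydenberger [6], who prove undecidability by a reduction from the halting problem of a universal Turing machine.

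**Fact 3.1.** *There is a number $\ell_0$ such that the halting problem reduces to deciding whether $L_2(p)\subseteq L_2(q)$, for patterns $p,q$ over $\{0,1\}$ with at most $\ell_0$ variables each.*

We need a variant that concerns prefixes and leaves one letter unused. The idea of packing a disjunction of tests into a pattern comes from Jiang et al. [10]. The idea of letting variables stand for letters appears in Saarela's work on constant-free patterns [16].

**Lemma 3.4.** *There is a number $\ell$, depending only on $\Sigma$, such that from $p,q$ as in Fact 3.1 one can compute patterns $\hat p,\hat q$ over $\Sigma$ with the following properties.*

1. *Both contain a variable, have fewer than $\ell$ variables, end with the letter $0$, and do not contain the letter $1$.*
2. *$L_2(p)\subseteq L_2(q)$ iff every string in $L(\hat p)$ has a prefix, not necessarily proper, in $L(\hat q)$.*

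**Proof.** Replace the letter $1$ in $p$ and $q$ by a new variable $h$, obtaining $\bar p$ and $\bar q$. Consider the pair of patterns $a=(0h0,\ 0\bar ph0)$ and the following *tests*:

- $(0h0,\ 0\bar qh0)$;
- $(y_1y_2y_3y_4,\ z)$;
- $(ycy',\ z)$ for each letter $c\ne1$;
- $(z,\ ycy')$ for each letter $c\notin\{0,1\}$.

List the tests as $(P_i,Q_i)$ for $1\le i\le m$, renaming variables so that different tests share none. A pair of strings *passes* a test if it is the image of that test under one substitution.

Suppose that $L_2(p)\subseteq L_2(q)$. Then every instance of $a$ passes a test. If the value of $h$ is not $1$, a test of the second or third kind applies. If it is $1$, the fourth kind applies when the value of $\bar p$ is not binary, and the first applies when it is. On the other hand, if $u\in L_2(p)\setminus L_2(q)$, then the instance $(010,\ 0u10)$ of $a$ passes no test.

We also need a pair $d$ of strings that passes all tests and does not contain $1$. To obtain it, take the first test, replace $h$ by a string of length at least two whose letters are exactly those of $\Sigma\setminus\{1\}$, and replace the other variables by $0$.

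For $1\le j\le2m-1$, let $(a_j,b_j)$ be $a$ if $j=m$, and $d$ otherwise. With new variables $v,r_0,r_i,r_i'$, define
$$S_j=(v\,0^{2j-1}h\;v\,a_j\;v\,b_j\;v\,0^{2j}h)^2,\qquad R_i=(v\,r_i\;v\,P_i\;v\,Q_i\;v\,r_i')^2,$$
$$\hat p=vv\,0\,S_1\cdots S_{2m-1}\,v0,\qquad \hat q=vv\,r_0\,R_1\cdots R_m\,v0 .$$
Property 1 is clear. We prove Property 2.

($\Rightarrow$) Consider an instance $\theta(\hat p)$, and suppose that $\theta(a)$ passes test $i$. Give $v$ the value $\theta(v)$ and $r_0$ the value $\theta(0S_1\cdots S_{m-i})$. For $1\le j\le m$, match $R_j$ with $\theta(S_{m-i+j})$. This is possible because $d$ passes every test and the $R_j$ share only the variable $v$. In $\hat p$, the factor $S_{2m-i}$ is followed by $v0$. So we have an instance of $\hat q$ that is a prefix of $\theta(\hat p)$.

($\Leftarrow$) Let $u\in L_2(p)\setminus L_2(q)$. Substitute for all variables of $\hat p$ except $v$ so that $a$ becomes $(010,\ 0u10)$. Call the maximal nonempty strings of letters in the result *fields*. Now replace $v$ by $V=10^N1$, where $N$ exceeds the length of every field, and call the resulting string $w$. The string $V$ occurs in $w$ only at the places of $v$, and $VV$ occurs only at the beginning.

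Assume for contradiction that an instance $\eta(\hat q)$ is a prefix of $w$.

*First, $\eta(v)=V$.* The string $w$ begins with $10^N11$, so it has no prefix of the form $ss$ with $1\le|s|\le N+1$. Hence $\eta(v)$ begins with $V$, and its second copy starts at an occurrence of $V$. If that occurrence were later than the second, $\eta(v)$ would begin with $VV$, and $VV$ would occur twice.

*Second, each $\eta(R_i)$ occupies exactly the image of one $S_j$.* Call an occurrence of $V$ together with the following field a *block*. Call the image of an $S_j$ a *slot*, so that a slot consists of eight blocks. Call the blocks arising from $v0^{2j-1}h$ and $v0^{2j}h$ *tags*. Tags end in $1$, and the other blocks end in $0$. Each tag therefore occurs exactly twice, four blocks apart. Any four consecutive blocks within the slots include a tag.

Both halves of $\eta(R_i)$ begin with $V$ and are followed by $V$. So $\eta(R_i)=ZZ$, where $Z$ is a sequence of at least four whole blocks. These blocks lie within the slots, since $\eta(r_0)$ is nonempty and $\eta(R_m)$ is followed by $V$. As $Z$ contains a tag, it has exactly four blocks.

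Moreover, $ZZ$ contains both occurrences of each tag that it contains. If it crossed the boundary between two slots, it would contain both occurrences of the two tags at that boundary. These span ten blocks, whereas $ZZ$ has eight. So $ZZ$ is a slot.

It follows that $\eta(R_1),\dots,\eta(R_m)$ occupy $m$ consecutive slots out of $2m-1$. Some $\eta(R_i)$ therefore occupies slot $m$. The four occurrences of $V$ in its first half are the images of the four occurrences of $v$. Hence $(\eta(P_i),\eta(Q_i))=(010,\ 0u10)$. But this pair passes no test. □

### 3.4. Optimal learners compute the halting problem

**Theorem 3.1.** *Let $k\ge2$, and let $\mathcal P$ be a decidable set of patterns that contains all patterns with at most $\ell$ variables, for instance the set of all patterns.*

1. *The family $\mathcal U_k(\mathcal P)$ is tame, with accumulation order $\omega^k$.*
2. *If $\Psi$ identifies $\mathcal U_k(\mathcal P)$ and does not compute $\emptyset'$, then on some data sequence $\sigma$ with nonempty content it makes a consistent conjecture with*
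$$\mathrm{acc}(\Psi(\sigma))+\omega^{k-1}\le\mathrm{acc}(\sigma).$$
3. *An oracle computes an SMC-optimal learner for $\mathcal U_k(\mathcal P)$ iff it computes a UMC-optimal learner iff it computes $\emptyset'$.*

**Proof.** Part 1 was shown in the example after Lemma 3.2.

Part 2: Suppose that $\Psi$ identifies the family and that no such $\sigma$ exists. We use $\Psi$ to decide the problem in Fact 3.1. Given $p,q$, form $\hat p,\hat q$, choose $b\in L(\hat q)$ and a new variable $y$, and put
$$G=\{\hat p1,\ \hat q0\}\cup\{b1^{i+1}:1\le i\le k-2\},\qquad A=L(G),\qquad B=L(\hat qy).$$
By Lemma 3.4, $A\subseteq B$ iff $L_2(p)\subseteq L_2(q)$.

*Claim 1. The only presentation of $A$ is $G$.*

The strings in $L(\hat p1)$ end in $01$, and those in $L(\hat q0)$ end in $00$. So exactly $k-2$ strings of $A$ end in $11$. If a pattern contains a variable and generates a string ending in $11$, then it generates infinitely many such strings: substitute $1^n$, with $n\ge2$, for all its variables.

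Any presentation of $A$ must therefore contain those $k-2$ strings as constant patterns, and none of its patterns ends with a variable. At most two other patterns remain. One must end in $0$ and generate exactly $L(\hat q0)$. The other must end in $1$ and generate all of the infinite set $L(\hat p1)$. It contains a variable, so it generates no string ending in $11$, and its language is exactly $L(\hat p1)$. Since a pattern is determined by its language, the claim follows.

*Claim 2. If $A\not\subseteq B$, then $\mathrm{acc}(A)+\omega^{k-1}\le\mathrm{acc}(B)$.*

Let $r\in\mathcal P$ satisfy $A\subseteq L(r)$. Strings in $A$ have different last letters, so $r$ ends with a variable $z$. Substituting $0$ for every variable of $\hat p1$ gives a string in $L(r)$ whose last letter is its only $1$. Thus $z$ occurs just once in $r$. Consequently, if the last letter of a string in $L(r)$ is replaced by any nonempty string, the result is again in $L(r)$. Applied to $L(\hat q0)$, this shows that $B\subseteq L(r)$.

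Since $A\not\subseteq B$, some $w\in L(\hat p)$ has no prefix in $L(\hat q)$. From $w1\in L(r)$ we get $L(wx)\subseteq L(r)$ in the same way. No string $w1^n$ lies in $B$, because a prefix in $L(\hat q)$ would end in $0$ and hence be a prefix of $w$. Lemma 3.2, with $F=\{\hat qy\}$ and $t=wx$, now gives
$$\mathrm{acc}(L(r))+\omega^{k-1}\le\mathrm{acc}(B).$$

This holds for every such $r$. With $\rho$ as in Lemma 3.3, we have $\mathrm{acc}(A)\le\rho+\delta$ for some $\delta<\omega^{k-1}$. Therefore
$$\mathrm{acc}(A)+\omega^{k-1}\le\rho+\delta+\omega^{k-1}=\rho+\omega^{k-1}\le\mathrm{acc}(B),$$
which proves the claim.

Now run $\Psi$ on a computable text for $A$ without pauses. At each nonempty initial segment $\sigma$, proceed as follows.

- If $\mathrm{content}(\sigma)\not\subseteq B$, stop and answer "$A\not\subseteq B$".
- Otherwise, if $\Psi$ outputs $G$, stop and answer "$A\subseteq B$".

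By Claim 1, $\Psi$ eventually outputs $G$, so the procedure stops. The first answer is plainly correct. If the second were wrong, Claim 2 would give
$$\mathrm{acc}(\Psi(\sigma))+\omega^{k-1}\le\mathrm{acc}(B)\le\mathrm{acc}(\sigma),$$
contrary to our assumption. Hence $\Psi$ computes $\emptyset'$.

Part 3: By Lemmas 3.1(2) and 2.2(1), a UMC-optimal learner makes no conjecture of the kind described in Part 2. So it computes $\emptyset'$.

Conversely, $\emptyset'$ decides inclusion between the languages of two presentations. Consider the learner that outputs $?$ on empty content and otherwise acts as follows. It keeps its previous conjecture if that is a consistent language. Failing this, it outputs a member of $\mathcal F_\sigma$ whose language is included in those of all the other members, or $?$ if there is none.

Each conjecture is the least consistent language under inclusion, so it uniquely tops the data. The learner is correct once a characteristic set for the target has appeared. It is SMC-optimal by Lemmas 3.1(2) and 2.2(2). □

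### 3.5. Single patterns

For $k=1$, Luo and Schulte ask for an SMC-optimal algorithm, and suggest determining accumulation orders as a step towards one [13, Section 7]. In that family the order of a language equals its inclusion depth [13, Proposition 6.1], whose computability is the subject of a question of Luo [12]. We do not settle that question here, but we can show that the suggested step is unavoidable.

**Proposition 3.1.** *An oracle computes an SMC-optimal learner for the family of all pattern languages iff it computes the function $p\mapsto\mathrm{acc}(L(p))$ for that family.*

**Proof.** Given the function and data with nonempty content, output the pattern that uniquely tops the data if there is one. In all other cases output $?$. Only finitely many patterns need to be examined, and Lemmas 2.1(2) and 2.2(2) apply.

Conversely, run an SMC-optimal learner on a text for $L(p)$ until it outputs $p$ on nonempty content. Let $Q$ be the finite set of other patterns consistent with the data at that point. By Lemma 2.2(1), their languages have smaller order than $L(p)$. They include all proper supersets of $L(p)$ in the family. Since order equals inclusion depth,
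$$\mathrm{acc}(L(p))=\sup\{\mathrm{acc}(L(q))+1:q\in Q\}.$$
This recursion terminates because orders decrease. □

## 4. Two jumps per mind change

We turn to arbitrary tame families. Let $\mathrm{mc}_\Psi(\sigma)$ be the supremum, over data sequences extending $\sigma$, of the number of mind changes that $\Psi$ makes after $\sigma$. Where this number is finite, it acts as a counter. Applying Lemma 2.1(3) to the problem that remains after $\sigma$, we see that a learner that identifies the family satisfies
$$\mathrm{acc}(\sigma)\ge n\ \Longrightarrow\ \mathrm{mc}_\Psi(\sigma)\ge n\qquad(n\in\mathbb N).\tag{1}$$

### 4.1. Families defined by trees

A **labelled tree** is a rooted tree in which each node has finite depth and each node except the root has a label in $\mathbb N$. It is computable if its node set is decidable and its parent and label functions are computable. It is **full** if every node has children with arbitrarily large labels.

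Let $N(s,m)$ consist of the node $s$, its children with label at least $m$, and their descendants. Associate with each node $t$ the language
$$L_t=\{\langle s,m\rangle:t\in N(s,m)\}.$$
Distinct nodes have distinct languages. The datum $\langle s,m\rangle$ is consistent with exactly the nodes in $N(s,m)$. If $t\in N(s,m)$ and $t\ne s$, then $N(t,0)\subseteq N(s,m)$. Hence the sets $N(t,m)$ form a neighbourhood base at $t$.

Write $\mathrm{acc}(t)\ge i$ when $L_t$ belongs to the $i$-th derived set, whether or not the family is scattered. Then
$$\mathrm{acc}(t)\ge i+1\iff\text{every }N(t,m)\text{ contains a node }u\neq t\text{ with }\mathrm{acc}(u)\ge i.\tag{2}$$

**Lemma 4.1.** *For every $\Pi^0_{2j+2}$ predicate $P$ there are uniformly computable labelled trees $T_e$ such that:*

1. *if $P(e)$ holds, then $T_e$ has a full subtree containing its root;*
2. *if $P(e)$ fails, then no node of $T_e$ has $\mathrm{acc}(t)\ge j+1$.*

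*The construction is uniform in $j$ and an index for $P$.*

**Proof.** We use induction on $j$.

Base case: There is a computable $f$ such that $P(e)$ holds iff the c.e. set $W_{f(e)}$ is infinite. The nodes of $T_e$ are the finite sequences of pairs $(m,s)$ such that $W_{f(e)}$ has at least $m$ elements after $s$ steps. The label of a node is the number $m$ in its last pair. If $W_{f(e)}$ is infinite, the tree is full. Otherwise the labels are bounded, and no node has $\mathrm{acc}(t)\ge1$.

Inductive step: A $\Pi^0_{2j+4}$ predicate can be written, uniformly, as
$$P(e)\iff Q(e,i)\text{ holds for infinitely many }i,$$
where $Q$ is $\Pi^0_{2j+2}$. This is the normal form of Kreisel, Shoenfield and Wang [15, Section 14.8]. Let $T_{e,i}$ be the trees for $Q$.

A node of $T_e$ at depth $d$ is a list $(i_1,t_1),\dots,(i_d,t_d)$, where $t_a$ is a node of depth $d-a$ in $T_{e,i_a}$. To form a child, replace each $t_a$ by one of its children, and append a pair consisting of a number $i_{d+1}$ and the root of $T_{e,i_{d+1}}$. The label of this child is the minimum of $i_{d+1}$ and the labels of the chosen children. The tree is computable.

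If $P(e)$ holds, use only numbers $i$ with $Q(e,i)$, and only nodes from fixed full subtrees of the corresponding $T_{e,i}$. This yields a full subtree of $T_e$.

If $P(e)$ fails, choose $m$ such that $Q(e,i)$ fails for all $i\ge m$. Let $t$ be a node, and let $t'$ be a child of $t$ with label at least $m$. If $t'$ has depth $d$, its last number $i_d$ is at least $m$. Map $t'$ and its descendants into $T_{e,i_d}$ by taking the node in their $d$-th pair.

This map $\pi$ sends children to children and does not lower their labels. By (2) and induction on $a$, if $\mathrm{acc}(u)\ge a$ then $\mathrm{acc}(\pi(u))\ge a$. Hence no node in $N(t,m)\setminus\{t\}$ has $\mathrm{acc}(u)\ge j+1$. By (2) again, $\mathrm{acc}(t)\ge j+2$ fails. □

### 4.2. The exact oracle

The next theorem exhibits a threshold. Consider the data sequences after which $j$ mind changes suffice. With $\emptyset^{(2j+2)}$, a learner can be exactly optimal on all of them. Without it, a learner may be unable to save even one mind change relative to the global bound.

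**Theorem 4.1.** *Let $n\ge1$.*

1. *For every tame family of accumulation order $n$ and every $j<n$, the oracle $\emptyset^{(2j+2)}$ computes a learner $\Psi$ that identifies the family with bound $n$ and has $\mathrm{mc}_\Psi(\sigma)=\mathrm{acc}(\sigma)$ whenever $\mathrm{acc}(\sigma)\le j$.*
2. *There is a tame family $\mathcal L_n$ of accumulation order $n$ with the following property for every $j<n$. Suppose that $\Psi$ identifies $\mathcal L_n$, and that $\mathrm{mc}_\Psi(\sigma)<n$ whenever $\mathrm{acc}(\sigma)\le j$ and $\Psi(\sigma)$ is a consistent language. Then $\Psi$ computes $\emptyset^{(2j+2)}$.*

**Proof.** Part 1: We have $\mathrm{acc}(L_i)\ge a+1$ iff every finite subset of $L_i$ is included in some $L_{i'}\ne L_i$ with $\mathrm{acc}(L_{i'})\ge a$. Inequality of languages is $\Sigma^0_1$. By induction, "$\mathrm{acc}(L_i)\ge a$" is $\Pi^0_{2a}$ for $a\ge1$.

The language $L_i$ has order $a$ and uniquely tops $\sigma$ iff it has order $a$, it is consistent with $\sigma$, and every consistent language of order at least $a$ equals it. This condition is decidable in $\emptyset^{(2a+2)}$.

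Let $M$ be a computable learner that identifies the family with bound $n$. Using $\emptyset^{(2j+2)}$, define $\Psi(\sigma)$ by the first applicable rule.

- (a) If some $L_i$ with $i\le|\sigma|$ has order at most $j$ and uniquely tops $\sigma$, output the least such $i$.
- (b) If $M(\sigma)$ is a consistent language of order greater than $j$, output $M(\sigma)$.
- (c) Output $?$.

Targets of order at most $j$ are identified by rule (a), using Lemma 2.1(2). On texts for other targets, rule (a) never applies, and rule (b) converges with $M$.

A conjecture made by rule (a) is kept until it is refuted, and then the order of the data sequence drops. Once $\mathrm{acc}(\sigma)\le j$, rule (b) never applies again. So $\mathrm{mc}_\Psi(\sigma)\le\mathrm{acc}(\sigma)$ for these $\sigma$, and (1) gives equality.

It remains to check the global bound. Along a data sequence, call a maximal interval on which a learner outputs one fixed index a *run*. Each mind change ends a run. At most $j$ runs of $\Psi$ arising from rule (a) come to an end.

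Suppose that $b\ge1$ runs arise from rule (b). They lie in distinct runs of $M$, because a refuted language stays refuted. When the last of them begins, $M$ has made at least $b-1$ mind changes, and a language of order at least $j+1$ is still consistent. By (1), $(b-1)+(j+1)\le n$. Thus $\Psi$ makes at most $b+j\le n$ mind changes. If $b=0$, it makes at most $j$.

Part 2: For each $j<n$, apply Lemma 4.1 to the complement $P_j$ of $\emptyset^{(2j+2)}$, and cut off the resulting trees at depth $n$. Let $\mathcal L_n$ consist of the languages of all their nodes, with different trees coded on disjoint sets.

By (2), all orders are at most $n$. If $P_j(e)$ holds, the root of the corresponding tree has order $n$. If it fails, all nodes of that tree have order at most $j$, since cutting off a tree cannot raise orders. In particular, $\mathrm{acc}(\mathcal L_n)=n$.

A sequence with nonempty content is a data sequence iff its content is included in $L_s$ for a deepest node $s$ that it mentions. Conjecturing this $L_s$ identifies the family with at most $n$ mind changes. So $\mathcal L_n$ is tame.

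Let $\Psi$ and $j$ be as in the statement. Given $e$, run $\Psi$ on a text for the root of the tree for $P_j(e)$. Wait until it conjectures that language on a sequence $\sigma_e$ with nonempty content. If $P_j(e)$ holds, then $\mathrm{acc}(\sigma_e)=n$. Otherwise $\mathrm{acc}(\sigma_e)\le j$. By (1) and the hypothesis on $\Psi$,
$$P_j(e)\iff\mathrm{mc}_\Psi(\sigma_e)\ge n .$$

The right side is c.e. in $\Psi$. Since $P_j$ is $\Pi^0_{2j+2}$-complete, every $\Pi^0_{2j+2}$ set is c.e. in $\Psi$. Now suppose that $\Psi$ computes $\emptyset^{(a)}$, where $a<2j+2$. Then both $\emptyset^{(a+1)}$ and its complement are c.e. in $\Psi$, so $\Psi$ computes $\emptyset^{(a+1)}$. By induction, $\Psi$ computes $\emptyset^{(2j+2)}$. □

**Corollary 4.1.** *Let $X$ be an oracle.*

1. *For $n\ge1$, every tame family of accumulation order $n$ has an $X$-computable SMC-optimal learner iff $X$ computes $\emptyset^{(2n)}$.*
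2. *Every tame family whose languages all have finite order has an $X$-computable SMC-optimal learner iff $X$ computes $\emptyset^{(\omega)}$.*

*Both statements also hold for UMC-optimal learners.*

**Proof.** Part 1: Take $j=n-1$. The learner in Theorem 4.1(1) has $\mathrm{mc}_\Psi(\sigma)=\mathrm{acc}(\sigma)$ for all data sequences, so it is SMC-optimal. Every UMC-optimal learner for $\mathcal L_n$ satisfies the hypothesis of Theorem 4.1(2).

Part 2: With $\emptyset^{(\omega)}$ we can compute the order of each language and use rule (a) without the restriction to orders at most $j$, outputting $?$ when it does not apply. This learner is SMC-optimal by Lemmas 2.1(2) and 2.2(2).

Conversely, let $\mathcal L_\omega$ be the union of the families $\mathcal L_n$, coded on disjoint sets. It has accumulation order $\omega$, and the learner that conjectures the deepest node attains this bound. So it is tame. The reductions in Theorem 4.1(2) are uniform in $n$ and $j$. A UMC-optimal learner for $\mathcal L_\omega$ therefore computes $\emptyset^{(2n)}$ uniformly in $n$. □

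**Example.** The family $\mathcal L_\omega$ also rules out approximation. Let $f:\mathbb N\to\mathbb N$ be arbitrary. Suppose that $\Psi$ identifies $\mathcal L_\omega$ and has $\mathrm{mc}_\Psi(\sigma)\le f(\mathrm{acc}(\sigma))$ whenever $\mathrm{acc}(\sigma)$ is finite. For each $j$, apply Theorem 4.1(2) with $n>\max\{j,f(0),\dots,f(j)\}$. It follows that $\Psi$ computes every arithmetical set.

## 5. Transfinite accumulation orders

So far, SMC-optimality and UMC-optimality have required the same oracles. At limit ordinals they differ. When a conjecture of limit order is refuted, the order of the data sequence need not drop, and an SMC-optimal learner must determine whether it can afford to withdraw the conjecture.

We use three standard facts of hyperarithmetical theory [14,17].

- (H1) If the least fixed point of a positive arithmetical operator is all of $\mathbb N$, then it is reached at a computable ordinal.
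- (H2) Arithmetical recursion along a computable well-order defines a hyperarithmetical set.
- (H3) If $X$ is hyperarithmetical, there are uniformly computable nonempty trees $S_e\subseteq\mathbb N^{<\omega}$ and a computable limit ordinal $\lambda$ such that $S_e$ is well-founded of rank below $\lambda$ for $e\in X$, and ill-founded for $e\notin X$.

The last fact combines the normal form for $\Pi^1_1$ sets with $\Sigma^1_1$-boundedness.

**Theorem 5.1.**

1. *Every scattered indexed family has a hyperarithmetical SMC-optimal learner.*
2. *For every hyperarithmetical set $X$ there is a tame family of finite languages that has a computable UMC-optimal learner, but all of whose SMC-optimal learners compute $X$.*

**Proof.** Part 1: Let $\Gamma(Y)$ be the set of all $i$ for which there is a finite $D\subseteq L_i$ such that, whenever $D\subseteq L_{i'}$, either $L_{i'}=L_i$ or $i'\in Y$. This operator is positive and arithmetical. Its stages $I_\alpha=\Gamma(\bigcup_{\beta<\alpha}I_\beta)$ are the sets $\{i:\mathrm{acc}(L_i)\le\alpha\}$, so its least fixed point is $\mathbb N$. By (H1) and (H2), the map $i\mapsto\mathrm{acc}(L_i)$ is hyperarithmetical, with values in a sufficiently long computable well-order.

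The following variant of the learner in [13, Theorem 3.1] is arithmetical in this map. If a language uniquely tops $\sigma$, output its least index. Otherwise output $?$ if $\sigma=\Lambda$ or $\mathrm{acc}(\sigma)<\mathrm{acc}(\sigma^-)$, and repeat the previous output in the remaining case.

This learner identifies the family by Lemma 2.1(2). Each conjecture uniquely tops some initial segment of the data that has the same order as the current data. Until the order drops, no other language can top the data, so no mind change occurs. Hence $\mathrm{acc}$ is a counter.

Part 2: Take $S_e$ and $\lambda$ from (H3), and identify $\lambda$ with a computable well-order. Let $D$ be the set of nonempty finite decreasing sequences in $\lambda$. For each $e$, form a tree with a root $o_e$ and two other kinds of nodes:

- the sequences $d\in D$;
- the pairs $(d,s)$ with $d\in D$, $s\in S_e$ and $|d|=|s|+1$.

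Nodes with $|d|=1$ are children of the root. Within each kind, a child is obtained by extending every component by one entry.

The language of a node consists of the codes of that node and its ancestors. For nodes of the second kind it also contains a special element $*_e$. Different $e$ use disjoint codes. These languages form an indexed family whose data sequences are decidable: the nodes mentioned must lie on one branch, and $*_e$ may occur only together with $o_e$ and nodes of the second kind in that tree.

Each language is finite, so it is its own characteristic set. Inclusion is the ancestor relation. Write $\mathrm{rk}(s)$ for the rank of $s$ in $S_e$, with value $\infty$ if an infinite branch passes through $s$. Lemma 2.2(3) and induction on the last entry of $d$ give
$$\mathrm{acc}(d)=\mathrm{last}(d),\qquad \mathrm{acc}(d,s)=\min\{\mathrm{last}(d),\mathrm{rk}(s)\},\qquad \mathrm{acc}(o_e)=\lambda .$$

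Consider the computable learner that conjectures the language of the deepest node seen, and outputs $?$ before it has seen a node. The order of its conjecture is a counter, if we assign $\lambda$ to $?$. Whenever its conjecture is consistent, it is the least consistent language. So this learner is UMC-optimal and has bound $\lambda$. In particular, the family is tame.

Now let $\Psi$ be SMC-optimal. Given $e$, present $o_e$ repeatedly until $\Psi$ conjectures $\{o_e\}$ on a nonempty sequence $\tau$. Then $\mathrm{acc}(\tau)=\lambda$. Let $\sigma$ be $\tau$ followed by $*_e$. The languages consistent with $\sigma$ are those of the nodes of the second kind in this tree.

If $e\notin X$, then $\mathrm{acc}(\sigma)=\lambda$, so $\Psi$ cannot change its mind at $\sigma$. If $e\in X$, then $\mathrm{acc}(\sigma)$ is the rank of $S_e$, and this value is attained. Since $\{o_e\}$ is inconsistent with $\sigma$, Lemma 2.2(1) shows that $\Psi$ must abandon it. Thus $e\in X$ iff $\Psi$ changes its mind at $\sigma$. □

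## 6. Summary and future work

An algorithm with the best mind change bound for a whole problem cannot always be improved to one with the best bound after every data sequence, even when consistency is decidable. For unions of two or more pattern languages, the improvement requires exactly the halting problem. For indexed families of accumulation order $n$ it requires $2n$ jumps in the worst case. Transfinite orders can force a learner to compute any hyperarithmetical set, and no other.

Two questions about patterns remain. First, Theorem 3.1 shows that every algorithm that identifies unions of patterns sometimes makes a conjecture of far too low an order. It does not show that this costs many mind changes. Is there an algorithm with a counter satisfying $c(\sigma)\le\mathrm{acc}(\sigma)+C$ for a constant $C$? The example in Section 4.2 excludes this for some tame families, but its proof does not apply to patterns. Second, the number $\ell$ of variables inherited from [6] is large. What is the least number of variables for which unions of two patterns have no SMC-optimal algorithm?
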